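# LINEAR COMPLEMENTARITY PROBLEMS SOLVABLE IN POLYNOMIAL TIME WITH AN UNKNOWN n-STEP VECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pang showed that parametric principal pivoting solves a linear complementarity problem of order $n$ in at most $n$ pivots if it is supplied with a so-called $n$-step vector. We prove that, for rational data, the mere existence of such a vector makes the problem solvable in polynomial time. The matrix need be neither a P-matrix nor nondegenerate. Any $T$ problems with the same matrix are solved in at most $nT$ pivots plus an overhead that is polynomial in the encoding length of the matrix and independent of $T$. The same holds whenever some parametric vector makes the basic $x$-variables increase strictly for every right-hand side, and we characterize these vectors. For symmetric matrices strictness is not needed. Unless P = NP, these results cannot be obtained by first computing a suitable vector, even for symmetric nondegenerate matrices that are known to have one.

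AMS (MOS) Subject Classification: 90C33, 90C60

Key Words: Linear complementarity, parametric principal pivoting, $n$-step vector, ellipsoid method, coNP-completeness

## SIGNIFICANCE AND EXPLANATION

A well-chosen auxiliary vector can make a pivoting method very fast, but the known guarantees require that vector to be supplied. We show that finding it is intractable in general, and that one can do without it. Each unsuccessful attempt with a guessed vector improves the guess, and only polynomially many attempts ever fail.

## 1. INTRODUCTION.

Given an $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem (LCP) asks for a solution of

$$y=q+Mx\ge 0,\qquad x\ge 0,\qquad x^Ty=0. \tag{1}$$

Deciding solvability is NP-complete [4], and the classical pivoting methods have exponential worst cases [13]. One way to obtain a polynomial bound, going back to Chandrasekaran's algorithm for Z-matrices [2], is to ensure that no $x$-variable ever leaves the basis.

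Pang [15] gave a general condition for this. Write $M_L$ for the principal submatrix on an index set $L$. We call $p>0$ an *$n$-step vector* for $M$ if

$$M_Lz=p_L\ \text{ has a solution } z\ge0\ \text{ for every nonempty } L. \tag{2}$$

When $M$ is nondegenerate, that is, when every $M_L$ is nonsingular, this is condition (5) of [15]. The vector is *strict* if $M$ is nondegenerate and all these solutions are positive. Given an $n$-step vector, parametric principal pivoting solves (1) for a P-matrix in at most $n$ pivots and $O(n^3)$ operations. For any nondegenerate matrix, Lemke's method with that vector needs at most $n+1$ pivots [15, Theorems 1 and 4; 16]. Later work treats degenerate matrices [3], sparse solutions [1] and bounded variables [17], again by means of a properly selected vector.

How to obtain the vector is well understood in one case. A P-matrix has a strict $n$-step vector exactly when its transpose is hidden Minkowski [12, 16], and the vector can then be found by linear programming [14]. Pang's report ends by asking for which other matrices the vector is easy to calculate.

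In this paper we remove the need to calculate it. Call $p>0$ *monotone* if, for every $q$, parametric pivoting with $p$ meets only nonzero pivots and never decreases a basic $x$-variable. Call it *strictly monotone* if all basic $x$-variables increase strictly. Precise definitions are in Section 2. Every $n$-step vector is monotone. Our main result, Theorem 3, concerns a rational matrix $M$ that satisfies one of the following conditions:

- **(A)** $M$ has an $n$-step vector.
- **(B)** $M$ is symmetric and has a monotone vector.
- **(C)** $M$ has a strictly monotone vector.

For such a matrix we solve (1) in polynomial time from $M$ and $q$ alone. Any $T$ right-hand sides require at most $nT$ pivots plus a polynomial in the encoding length of $M$. Condition (A) covers the matrices of Theorems 1, 3 and 4 of [15], while (B) and (C) cover matrices with no $n$-step vector at all. To our knowledge, no polynomial algorithm using only $M$ and $q$ was known for any of the three classes.

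We also give a negative answer to the general form of Pang's question. Existence of an $n$-step vector is coNP-complete. Even when a strict one is promised to exist, no monotone vector can be found in polynomial time unless P = NP. Thus the main theorem cannot be obtained by adding a preprocessing step to the earlier results, unless P = NP. Kosachev [9] has a coNP-completeness result for a different greedy rule, minimum-coordinate elimination on a simplex.

Our algorithm uses failed pivoting runs as a separation oracle for the ellipsoid method. The closest precedent is the work of E.-Nagy and Végh [6], who use failed interior point runs to search for a row scaling of a sufficient matrix. Bounding the mistakes of an online algorithm by the ellipsoid method is familiar from learning theory [11]. Here the point to be proved is that a failure with a wrong vector gives an inequality valid for the unknown right one. Under (C) this rests on a structure theorem: the bases that can occur are determined by the $2\times2$ principal minors of $M$.

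Section 2 describes the algorithm and a general condition for its success. Section 3 characterizes strictly monotone vectors. Section 4 proves the main theorem and gives examples. One of them shows that the claim about concave regression in [15, Theorem 2] is incorrect, so that application is not covered here. Section 5 proves the hardness results.

## 2. PIVOTING WITH A TRIAL VECTOR.

Let $e$ denote a vector of ones, and write $L+t$ for $L\cup\{t\}$. The empty matrix has determinant 1. Suppose that $M_L$ is nonsingular. For $p\in\mathbb R^n$, let $u^L(p)$ equal $M_L^{-1}p_L$ on $L$ and zero elsewhere, and put

$$g^L(p)=p-Mu^L(p).$$

Both vectors are linear in $p$, and $g^L(p)$ vanishes on $L$. For $t\notin L$ the pivot element is $\delta(L,t)=\det M_{L+t}/\det M_L$. Eliminating $z_L$ shows that

$$M_{L+t}\,z=p_{L+t}\quad\Longrightarrow\quad \delta(L,t)\,z_t=g^L_t(p). \tag{3}$$

The parametric algorithm replaces $q$ by $q+\theta p$, where $p>0$, and lowers $\theta$ to zero. The basic solution belonging to $L$ is

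$$x(\theta)=-u^L(q)-\theta u^L(p),\qquad y(\theta)=g^L(q)+\theta g^L(p). \tag{4}$$

An index $t$ can enter $L$ only if $g_t^L(p)>0$. For $q=-p$, all such indices tie in the ratio test. We therefore define the *reachable* sets for $p$ recursively. The empty set is reachable. If $L$ is reachable, $M_L$ is nonsingular and $g_t^L(p)>0$, then $L+t$ is reachable.

A vector $p>0$ is *monotone* if $M_L$ is nonsingular and $M_L^{-1}p_L\ge0$ for every nonempty reachable $L$. It is *strictly monotone* if all these vectors are positive. Two facts follow from (3) by induction on $|L|$. Every $n$-step vector is monotone. For a monotone vector, every step in the above recursion has $\delta(L,t)>0$, so reachable sets have positive principal minors.

Since we do not know a monotone vector, we shall decide which pivots to allow by looking at $M$ alone. Let $G(M)$ be the graph on $\{1,\dots,n\}$ in which distinct $i,j$ are adjacent when

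$$M_{ii}M_{jj}-M_{ij}M_{ji}>0.$$

Let $\mathcal F_1$ consist of the sets $L$ that can be ordered so that all leading principal minors of $M_L$ are positive. Let $\mathcal F_2$ consist of the members of $\mathcal F_1$ that are cliques of $G(M)$. Both families contain the empty set. For $L\in\mathcal F_1$, we have $L+t\in\mathcal F_1$ exactly when $\delta(L,t)>0$.

More generally, let $\mathcal F$ be any family that contains the empty set and whose members index nonsingular submatrices. Define the polyhedron $P(\mathcal F)$ by

$$
\begin{aligned}
p&\ge e,\\
u^L(p)&\ge0 &&(L\in\mathcal F),\\
g_t^L(p)&\le0 &&(L\in\mathcal F,\ L+t\notin\mathcal F).
\end{aligned}\tag{5}
$$

The following procedure, which we call a *trial*, is the algorithm of [15] with two added tests. It may be run with any $p>0$.

**Step 0.** (Start) Set $L=\emptyset$.

**Step 1.** (Direction test) If $u_i^L(p)<0$ for some $i$, fail and report the inequality $u_i^L(\cdot)\ge0$.

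**Step 2.** (Solution test) If $g^L(q)\ge0$, output $x=-u^L(q)$ and stop.

**Step 3.** (Ratio test) Among the indices with $g_t^L(q)<0$, choose $t$ maximizing $-g_t^L(q)/g_t^L(p)$.

**Step 4.** (Pivot) If $L+t\notin\mathcal F$, fail and report the inequality $g_t^L(\cdot)\le0$. Otherwise replace $L$ by $L+t$ and go to Step 1.

**Lemma 1.** A trial is well defined, and the index chosen in Step 3 has $g_t^L(p)>0$. After at most $n$ pivots, the trial either solves (1) or reports an inequality of (5) that $p$ violates.

*Proof.* We maintain that, on entry to Step 1, the vectors (4) are nonnegative for some $\theta\ge0$. Initially any large $\theta$ will do.

If Step 1 is passed, then $x(\cdot)\ge0$ on $[0,\theta]$. An output in Step 2 therefore solves (1). In Step 3, every index with $g_i^L(q)<0$ lies outside $L$. Since $y_i(\theta)\ge0$, it has $g_i^L(p)>0$ and a ratio in $(0,\theta]$. Let $\theta'$ be the largest ratio. These components of $y(\theta')$ are nonnegative, and $y_t(\theta')=0$. The other components are nonnegative at both $0$ and $\theta$, hence at $\theta'$.

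If $L+t\in\mathcal F$, then $M_{L+t}$ is nonsingular, so $(x(\theta'),y(\theta'))$ is also the basic solution for $L+t$. This restores the invariant. The reported inequalities belong to (5) and are violated by $p$. Finally, $L$ grows at each pivot. ∎

A trial can be accelerated by delaying its rank-one updates, a known device used by Gast, Gaujal and Khun [7] for bandit indices. We use the bound of Le Gall and Urrutia [10]: for $b=\lceil n^{0.529}\rceil$, an $n\times b$ matrix can be multiplied by a $b\times n$ matrix in $O(n^{2.058})$ operations.

**Lemma 2.** For $\mathcal F_1$ or $\mathcal F_2$, a trial can be carried out in $O(n^{2.529})$ arithmetic operations and comparisons.

*Proof.* Start with the array $R=[M,p,q]$. When $t$ enters, perform the Gauss–Jordan update

$$R\leftarrow R-(R_{\cdot t}-e_t)R_{t\cdot}/R_{tt},$$

where $e_t$ is the $t$-th unit vector. The last two columns of $R$ are then always $u^L(p)+g^L(p)$ and $u^L(q)+g^L(q)$, and $R_{tt}=\delta(L,t)$ for $t\notin L$. An iteration thus needs three columns, one row and $O(n)$ further operations, including the clique test.

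Store $R$ as $R_0-UV^T$, where $U$ and $V$ hold at most $b$ pending updates. A row or column costs $O(nb)$ operations. After every $b$ pivots, subtract $UV^T$ from $R_0$ and clear the list. The total is $O(n^2b+(n/b)n^{2.058})=O(n^{2.529})$. ∎

The entries of $R$ are quotients of minors of $[I,M,p,q]$. Hence a trial on rational data can also be carried out in polynomial time in the bit model.

**Theorem 1.** There are a polynomial $\pi$ and a deterministic algorithm with the following property. Let $M$ be rational with encoding length $\ell$, let $\mathcal F$ be $\mathcal F_1$ or $\mathcal F_2$, and let rational vectors $q^1,q^2,\dots$ be presented one at a time. The algorithm solves each of the corresponding problems (1) by a successful trial, unless it stops with the correct conclusion that $P(\mathcal F)$ is empty. Over the entire sequence, at most $\pi(\ell)$ trials fail, and at most $\pi(\ell)$ bit operations are spent choosing trial vectors.

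*Proof.* We use the following result of Grötschel, Lovász and Schrijver [8, Theorem 6.4.1]. Suppose that a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $\lambda$ each. Suppose also that an oracle, given a rational point, either confirms membership or returns a violated defining inequality. Then one can find a point of the polyhedron, or conclude that it is empty, with a number of oracle calls and bit operations polynomial in $n$ and $\lambda$. The polyhedron need not be bounded or full-dimensional.

By Cramer's rule, this applies to (5) with $\lambda$ polynomial in $\ell$. Run that algorithm and answer a query $p$ as follows. If $p$ was queried before, repeat the answer. If $p\not\ge e$, return a violated bound. Otherwise suspend the computation and use $p$ in trials, beginning with the first unsolved problem and continuing with later ones. If a trial fails, return its inequality and resume the computation.

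By Lemma 1, every answer is a defining inequality violated by the query. Any finite list of our answers is therefore consistent with a true separation oracle for $P(\mathcal F)$. So the computation is always an initial part of a legitimate run, and it obeys the polynomial bound. If it declares $P(\mathcal F)$ empty, it is correct. If it returns a point, that point lies in $P(\mathcal F)$, and we use it in all later trials. None of these can fail, by Lemma 1. ∎

*Remarks.* (i) Ties in Step 3 may be broken arbitrarily, and each $q^k$ may depend on the earlier outputs.

(ii) The algorithm need never find a point of $P(\mathcal F)$. It keeps a vector for as long as that vector works on the problems presented.

## 3. STRICTLY MONOTONE VECTORS.

The reachable sets are defined in terms of $p$. It is therefore not evident that the strictly monotone vectors form a convex set, or that a basis reached with a wrong vector says anything about them. The next theorem settles both points.

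**Theorem 2.** A vector $p>0$ is strictly monotone for a real matrix $M$ if and only if

(i) $\det M_L>0$ and $M_L^{-1}p_L>0$ for every nonempty clique $L$ of $G(M)$, and

(ii) $g_t^L(p)\le0$ whenever $L$ is a clique and $L+t$ is not.

In that case the reachable sets are exactly the cliques of $G(M)$.

We prove necessity by induction on $|L|$, using three lemmas. In all three, $p$ is strictly monotone. Singletons are reachable, so $M$ has a positive diagonal. Replacing $(M,p)$ by $(D_1MD_2,D_1p)$, with $D_1,D_2$ positive diagonal matrices, changes none of the signs in question. We may thus assume, whenever convenient, that

$$p=e,\qquad M_{ii}=1\ \text{ for all } i. \tag{6}$$

Under (6), put $N_{ij}=1-M_{ij}=g_i^{\{j\}}(p)$.

**Lemma 3.** Distinct indices $i,j$ are adjacent if and only if $g_i^{\{j\}}(p)>0$.

*Proof.* Assume (6). If $N_{ij}>0$ or $N_{ji}>0$, then $\{i,j\}$ is reachable. Its minor is then positive, and so is

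$$M_{\{i,j\}}^{-1}e=(N_{ij},N_{ji})^T/\det M_{\{i,j\}}.$$

Thus the indices are adjacent and both numbers are positive. Otherwise $M_{ij},M_{ji}\ge1$, and the minor $1-M_{ij}M_{ji}$ is nonpositive. ∎

**Lemma 4.** Let $i,j$ be distinct neighbors of $s$. Then $i,j$ are adjacent if and only if $g_j^{\{s,i\}}(p)>0$.

*Proof.* Assume (6) and put $S=\{s,i,j\}$. For $k\in S$, let $\Delta_k$ be the determinant of $M_S$ with column $k$ replaced by $e$. If $S$ is reachable, all three $\Delta_k$ are positive by Cramer's rule. If the two indices in $S\setminus\{k\}$ are adjacent, that pair is reachable by Lemma 3, and Schur's formula gives

$$\Delta_k=g_k^{S\setminus\{k\}}(p)\,\det M_{S\setminus\{k\}}. \tag{7}$$

Direct expansion yields

$$
\begin{aligned}
\Delta_s&=N_{ij}(N_{si}-N_{ji})+N_{sj}N_{ji},\\
\Delta_j&=N_{is}(N_{ji}-N_{si})+N_{js}N_{si}.
\end{aligned}
$$

By Lemma 3, the numbers $N_{si},N_{is},N_{sj},N_{js}$ are positive.

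If $i,j$ are not adjacent, then $N_{ij},N_{ji}\le0$, so $\Delta_s\le0$. Hence $S$ is not reachable. Since $\{s,i\}$ is reachable, $g_j^{\{s,i\}}(p)\le0$.

If $i,j$ are adjacent, then $N_{ij},N_{ji}>0$. We get $\Delta_s>0$ when $N_{si}\ge N_{ji}$, and $\Delta_j>0$ otherwise. In either case (7) shows that $S$ is reachable. Therefore $\Delta_j>0$, and (7) gives $g_j^{\{s,i\}}(p)>0$. ∎

The third lemma says that a pivot preserves the graph on the neighbors of the pivot index.

**Lemma 5.** Let $\Gamma$ be the set of neighbors of $s$, and put

$$M'=M_\Gamma-M_{\Gamma s}M_{s\Gamma}/M_{ss},\qquad p'=g_\Gamma^{\{s\}}(p).$$

For $K\subseteq\Gamma$, the matrix $M'_K$ is nonsingular exactly when $M_{K+s}$ is. In that case the vectors $u^K(p')$ and $g^K(p')$, formed with $M'$, are the restrictions to $\Gamma$ of $u^{K+s}(p)$ and $g^{K+s}(p)$. Moreover, $p'$ is strictly monotone for $M'$, and $G(M')$ is the subgraph of $G(M)$ induced on $\Gamma$.

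*Proof.* The first two assertions follow by eliminating $z_s$ from $M_{K+s}z=p_{K+s}$. They imply, by induction on $|K|$, that $K+s$ is reachable for $(M,p)$ whenever $K$ is reachable for $(M',p')$. Also $p'>0$ by Lemma 3. Thus $p'$ is strictly monotone. By Lemma 3 applied to $M'$, indices $i,j\in\Gamma$ are adjacent in $G(M')$ exactly when $g_j^{\{s,i\}}(p)>0$. Now apply Lemma 4. ∎

*Proof of Theorem 2.* Suppose that (i) and (ii) hold. Every reachable set is a clique by (ii), so $p$ is strictly monotone by (i).

For the converse, we prove the following by induction on $|L|$, simultaneously for all matrices and their strictly monotone vectors: every clique $L$ is reachable, and for $t\notin L$,

$$g_t^L(p)>0\iff L+t\text{ is a clique}. \tag{8}$$

This is clear for $L=\emptyset$. Let $L$ be a nonempty clique. It is reachable, by the induction hypothesis for $L$ with one element removed.

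If $t$ has a neighbor $s\in L$, then $t$ and $L\setminus\{s\}$ lie among the neighbors of $s$. By Lemma 5, (8) is the induction hypothesis for $(M',p')$ and the clique $L\setminus\{s\}$.

If $t$ has no neighbor in $L$, assume (6) and choose any $s\in L$. Lemma 3 gives $M_{tk}\ge1\ge M_{sk}$ for all $k\in L$. Since $u=u^L(p)\ge0$,

$$(Mu)_t\ge(Mu)_s=1.$$

So $g_t^L(p)\le0$, and both sides of (8) are false. This completes the induction.

It follows that the reachable sets are the cliques. Condition (i) holds because $p$ is strictly monotone, and (ii) is contained in (8). ∎

## 4. THE CASE OF AN UNKNOWN VECTOR.

We can now state the main result.

**Theorem 3.** There are a polynomial $\pi^*$ and a deterministic algorithm with the following properties. Let $M$ be a rational matrix of order $n$ and encoding length $\ell$ that satisfies (A), (B) or (C). The algorithm is given no parametric vector and is not told which condition holds.

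(i) For every rational $q$, it solves (1) in time polynomial in the encoding length of $(M,q)$.

(ii) It solves any $T$ such problems with matrix $M$, presented one at a time, with at most $nT+\pi^*(\ell)$ pivots and $O(n^{2.529}T)+\pi^*(\ell)$ arithmetic operations and comparisons. In particular, all but at most $\pi^*(\ell)$ of the problems take at most $n$ pivots each.

On any other rational matrix, the algorithm works within the same bounds, but may stop with the correct conclusion that none of (A), (B), (C) holds.

The symmetric case needs one more lemma.

**Lemma 6.** If $p$ is monotone and $M_U$ is a P-matrix, then $U$ is reachable.

*Proof.* Run a trial with matrix $M_U$, vector $p_U$, right-hand side $-M_Ue$, and the family of all subsets of $U$. Step 4 cannot fail. By Lemma 1, every set visited is reachable for $(M,p)$, so Step 1 cannot fail either. The trial therefore outputs a solution. An LCP with a P-matrix has exactly one solution [5], which here is $e$. Its support is $U$, so the final set is $U$. ∎

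*Proof of Theorem 3.* Apply Theorem 1 with $\mathcal F_1$. If $P(\mathcal F_1)$ is declared empty, continue with $\mathcal F_2$. By Theorem 1 and Lemmas 1 and 2, it suffices to show that each of (A), (B), (C) makes one of the two polyhedra nonempty. Let $p$ be the vector in the condition, scaled so that $p\ge e$.

Under (A), let $L\in\mathcal F_1$. Then $u^L(p)\ge0$ by (2). If $L+t\notin\mathcal F_1$, then $\delta(L,t)\le0$. Applying (3) to a nonnegative solution $z$ gives $g_t^L(p)\le0$. Thus $p\in P(\mathcal F_1)$.

Under (B), let $L\in\mathcal F_1$. By Sylvester's criterion $M_L$ is positive definite, so $L$ is reachable by Lemma 6. Hence $u^L(p)\ge0$. If $g_t^L(p)>0$, then $L+t$ is reachable and $\delta(L,t)>0$, so $L+t\in\mathcal F_1$. Again $p\in P(\mathcal F_1)$.

Under (C), Theorem 2(i) shows that $\mathcal F_2$ is the family of all cliques. Parts (i) and (ii) of that theorem then give $p\in P(\mathcal F_2)$. ∎

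*Remarks.* (i) Even among P-matrices, (A) goes beyond the transposes of hidden Minkowski matrices. For

$$M=\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix},$$

condition (2) forces $p_1\ge p_2\ge p_3\ge p_1$. The $n$-step vectors are the positive multiples of $e$, and none is strict. This is why Theorem 1 must allow polyhedra without interior points.

(ii) Every graph occurs under (C). Take a P-matrix with a strict $n$-step vector $p$, and any graph $H$ on its indices. For each nonadjacent pair $i,j$, replace the entries $(i,j)$ and $(j,i)$ by a sufficiently large number. The new matrix has graph $H$. Its clique submatrices are unchanged, and the large entries enforce Theorem 2(ii). So $p$ is strictly monotone for it.

(iii) Neither (B) nor (C) implies (A). Let $M=I+2A$, where $A$ is the adjacency matrix of a cycle of length five. By Theorem 2, $e$ is strictly monotone. The $n$-step vectors form a convex cone invariant under rotation of the cycle, so if one existed, $e$ would be one. But for four consecutive vertices, the unique solution of $M_Lz=e$ is $(-1,1,1,-1)^T$.

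(iv) Theorem 2 of [15] asserts that $e$ is an $n$-step vector for the matrix of concave regression. In fact that matrix need not have any monotone vector. For twelve points with unit spacing and unit weights, it is the positive definite Toeplitz matrix of order 10 with band $(1,-4,6,-4,1)$. Take $L=\{k+1,\dots,k+4\}$ and $t=k+6$, where $0\le k\le4$. Then $M_{tL}M_L^{-1}=(4,9,12,10)/21$. By Lemma 6 and (3), a monotone $p$ would satisfy $g_t^L(p)\ge0$, and hence

$$p_t\ge\tfrac53\min_i p_i.$$

This covers $t=6,\dots,10$, and reversing the indices covers $t=1,\dots,5$. No positive vector satisfies all ten inequalities.

## 5. ON COMPUTING THE VECTOR.

A strict $n$-step vector is both an $n$-step vector and strictly monotone, and each of these two properties implies monotonicity. We show that the strongest of the four properties does not help in finding a vector with the weakest.

**Theorem 4.** (i) For each of the four properties, it is coNP-hard to decide whether a rational symmetric matrix has a vector with that property. It is also coNP-hard to decide whether $e$ has the property. For $n$-step vectors, both problems are coNP-complete.

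(ii) Unless P = NP, no polynomial-time algorithm outputs a monotone vector for every rational symmetric matrix that has a strict $n$-step vector.

Let $\varphi$ be a Boolean formula in conjunctive normal form with $m\ge2$ clauses, each containing one, two or three literals. We index matrices by the occurrences of literals in $\varphi$. Let $D$ be block diagonal with one block for each clause, having 1 on its diagonal and 2 elsewhere. Let $A_{ij}=1$ if $i,j$ are complementary literals in different clauses, and $A_{ij}=0$ otherwise. Put

$$\varepsilon=\frac1{60m^2},\qquad B=B(\varphi)=D+\varepsilon A.$$

**Lemma 7.** The vector $e$ is a strict $n$-step vector for $B$. For nonempty $L$, the number $F(L)=e^TB_L^{-1}e$ lies in $(0,m]$. If $\varphi$ is unsatisfiable, then always $F(L)\le m-\varepsilon$. If $\varphi$ is satisfiable, then $B_L=I$ for some $L$ with $|L|=m$.

*Proof.* We use Euclidean and spectral norms. A block of $D_L$ of order $k\le3$ has its eigenvalues in $\{2k-1,-1\}$, so $\|D_L^{-1}\|\le1$. On that block, $w=D_L^{-1}e$ has entries $1/(2k-1)\ge1/5$. Hence $\|w\|\le\sqrt m$.

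Since $\|A_L\|\le3m$, the matrix $B_L$ is nonsingular and $\|B_L^{-1}\|\le2$. For $u=B_L^{-1}e$ we obtain

$$\|u-w\|=\varepsilon\|B_L^{-1}A_Lw\|\le6\varepsilon m^{3/2}\le\tfrac1{10}.$$

Thus $u>0$ and $F(L)>0$. By symmetry,

$$F(L)=u^TD_Lw=e^Tw-\varepsilon\,u^TA_Lw\le e^Tw.$$

A clause meeting $L$ in $0,1,2,3$ elements contributes $0,1,\frac23,\frac35$, respectively, to $e^Tw$. So $F(L)\le m-\frac13$ unless $L$ contains exactly one literal from each clause. In that case $w=e$. If $L$ then contains a complementary pair $i,j$, we have $u^TA_Lw\ge u_i+u_j\ge1$ and $F(L)\le m-\varepsilon$. Otherwise $B_L=I$ and $F(L)=m$. A set of the last kind exists exactly when $\varphi$ is satisfiable. ∎

For two such formulas $\varphi,\psi$ with $m$ clauses each, define

$$\kappa=\frac1{m-\varepsilon/2},\qquad
M(\varphi,\psi)=\begin{pmatrix}B(\varphi)&\kappa ee^T\\ \kappa ee^T&B(\psi)\end{pmatrix},$$

where the off-diagonal blocks have the appropriate sizes. This symmetric matrix is computable in polynomial time, and

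$$\kappa(m-\varepsilon)<1<\kappa m,\qquad \kappa^2m(m-\varepsilon)<1,\qquad \kappa^2m<1. \tag{9}$$

For a vector $p$, let $\sigma_1$ and $\sigma_2$ be its least entries in the first and second block.

**Lemma 8.** (i) If at least one of $\varphi,\psi$ is unsatisfiable, then $M(\varphi,\psi)$ has a strict $n$-step vector. If both are unsatisfiable, $e$ is such a vector.

(ii) Let $p$ be monotone for $M(\varphi,\psi)$. If $\varphi$ is satisfiable, then $\sigma_2>\sigma_1$. If $\psi$ is satisfiable, then $\sigma_1>\sigma_2$.

*Proof.* (i) Let $a_1=m$ if $\varphi$ is satisfiable, and $a_1=m-\varepsilon$ otherwise. Define $a_2$ likewise for $\psi$. By (9) there is a number $r$ with

$$\kappa a_1<r<1/(\kappa a_2),$$

and we may take $r=1$ if both formulas are unsatisfiable. Let $p$ equal 1 on the first block and $r$ on the second.

Split an index set $L$ into its parts $L_1,L_2$ in the two blocks. Let $F_1\le a_1$ and $F_2\le a_2$ be the corresponding numbers from Lemma 7, with value zero for an empty part. Schur's formula gives

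$$\det M_L=\det B(\varphi)_{L_1}\,\det B(\psi)_{L_2}\,(1-\kappa^2F_1F_2)\ne0.$$

Substitution shows that $M_L^{-1}p_L$ has the parts $\alpha B(\varphi)_{L_1}^{-1}e$ and $\beta B(\psi)_{L_2}^{-1}e$, where

$$\alpha=\frac{1-\kappa F_2r}{1-\kappa^2F_1F_2}>0,\qquad
\beta=\frac{r-\kappa F_1}{1-\kappa^2F_1F_2}>0.$$

By Lemma 7, $M_L^{-1}p_L>0$.

(ii) Suppose that $\varphi$ is satisfiable. Choose $L$ in the first block with $|L|=m$ and $M_L=I$, and choose $t$ in the second block with $p_t=\sigma_2$. Then $\delta(L,t)=1-\kappa^2m>0$, so $M_{L+t}$ is positive definite. By Lemma 6, $L+t$ is reachable, and (3) gives $g_t^L(p)\ge0$. Therefore

$$\sigma_2\ge\kappa\sum_{i\in L}p_i\ge\kappa m\sigma_1>\sigma_1.$$

The other assertion is symmetric. ∎

*Proof of Theorem 4.* (i) Consider $M(\varphi,\varphi)$. If $\varphi$ is unsatisfiable, $e$ is a strict $n$-step vector. If $\varphi$ is satisfiable, Lemma 8(ii) shows that there is no monotone vector. This proves all the hardness assertions.

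For membership in coNP, note that for each $L$ the set

$$\{p\ge e:\ p_L=M_Lz\text{ for some }z\ge0\}$$

is convex. If there is no $n$-step vector, Helly's theorem gives at most $n+1$ of these sets with empty intersection. This can be verified by a linear program of polynomial size. If $e$ is not an $n$-step vector, a single $L$ is a certificate.

(ii) We use the self-reduction argument that Selman [18] applied to P-selective sets. Suppose that such an algorithm exists, and stop it whenever it exceeds its polynomial time bound. Let $\chi$ be a formula of the above kind with a clause containing at least two literals. Choose one literal of that clause. Form $\varphi$ by keeping only this literal in the clause, and $\psi$ by deleting it from the clause. Then $\chi$ is satisfiable if and only if $\varphi$ or $\psi$ is.

Run the algorithm on $M(\varphi,\psi)$. If it returns a vector with $\sigma_2>\sigma_1$, replace $\chi$ by $\varphi$. In every other case replace $\chi$ by $\psi$. If exactly one of the two formulas is satisfiable, Lemma 8(i) guarantees that the output is monotone, and Lemma 8(ii) shows that we choose the satisfiable formula. If both or neither are satisfiable, either choice preserves the answer.

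After at most $2m$ rounds every clause has one literal, and satisfiability can be read off. Thus 3-SAT is in P. ∎

Theorems 3 and 4 separate two tasks that the earlier results link together. Under (A), (B) or (C), every problem (1) can be solved in polynomial time. Yet one vector that is monotone for all right-hand sides cannot be found in polynomial time unless P = NP.

Two questions remain open. Our bound on failed trials is independent of the right-hand sides but depends on the encoding length of $M$, and we do not know whether there is a strongly polynomial algorithm. Also, Theorem 3 gives no guarantee for a nonsymmetric matrix that has a monotone vector but satisfies neither (A) nor (C).
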